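# A sharp congestion exponent for the ergodic mean field Jacobi game with concave utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mean field Jacobi game for sustainable tourism, the cost of modulating travel demand increases with the mean demand $m$. We determine how fast it may increase before uniqueness is lost. Consider the ergodic game without model misspecification, with a cost coefficient proportional to $m^\alpha$. There is at most one stationary equilibrium of positive mean for every continuous concave utility if and only if $\alpha\le1/2$, whatever the volatility and the reversion rate. The proof rests on a sharp lower bound for the elasticity of demand, obtained from a Schrödinger representation. For $1/2<\alpha<2$, which includes the linear cost of the original model, we construct concave polynomial utilities with arbitrarily many equilibria, with or without misspecification. No positive exponent ensures uniqueness for all unimodal utilities. With a sufficiently large discount rate, uniqueness also fails for concave utilities at arbitrarily small exponents.

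## 1. Introduction

### 1.1 Problem background

A tourist site can respond to crowding by making visits more expensive. The outcome of such a policy is predictable only if it leads to a single equilibrium. Mean field games (MFGs) provide a framework for this question (Lasry and Lions, 2007).

Yoshioka (2024) introduced an MFG in which travel demand is a controlled Jacobi process and the control cost depends on the mean demand. The utility is unimodal, and the computations use a cost coefficient linear in the mean. For the utility $Qx-Px^2/2$ with sufficiently small $P$, Proposition 3 of that paper gives conditions under which the consistency equation of a quadratic ansatz has one solution. The paper notes that this does not establish uniqueness for the game itself. Nonquadratic utilities are treated only numerically.

Existing uniqueness theory does not appear to fill this gap. When a quadratic control cost is multiplied by a power of the *local density*, Lions' argument allows exponents up to 2 (see Achdou and Porretta, 2018). That argument is pointwise in the density, whereas the present interaction is through the mean. Multiplicity in other mean field models has been studied by Bardi and Fischer (2019) and Lamonaca et al. (2026). The work closest in spirit to ours is that of Munoz (2026), who proved uniqueness of synchronized equilibria in the Kuramoto MFG through a shape property of a scalar consistency map. His proof uses the symmetry of one fixed potential. Here the utility ranges over an infinite-dimensional class without symmetry.

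### 1.2 Aim and contribution

We ask how far uniqueness in the Jacobi game extends beyond quadratic utilities. The answer has three parts.

The first is a uniqueness theorem for the ergodic game with an arbitrary continuous concave utility. We prove that the elasticity of mean demand with respect to control efficiency always exceeds $-2$. Without misspecification, this yields uniqueness for costs $c_1m^\alpha$ with $\alpha\le1/2$. No ansatz and no smallness condition on the utility are needed.

The second is a matching construction. For every $\alpha>1/2$, some concave polynomial utility has multiple equilibria. For $1/2<\alpha<2$, their number is unbounded. Uniqueness for the linear cost therefore cannot be extended to all concave utilities.

The third consists of examples showing that concavity and ergodicity cannot simply be dropped from the uniqueness theorem.

The passage from a quadratic Hamiltonian to a Schrödinger equation is the classical Hopf–Cole idea (Guéant, 2012; Ullmo et al., 2019), which we apply in the logit coordinate. The dependence of ground states on a mass or coupling constant is also a classical subject (Quigg and Rosner, 1979), and we use a single-crossing argument of a standard kind (e.g., Wang et al., 2026). To our knowledge, the sharp elasticity bound and the constructions are new.

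### 1.3 Organization of this paper

**Section 2** reduces the game to a scalar equation. **Section 3** states and discusses the results. **Section 4** constructs the examples, and **Section 5** lists the remaining questions. The **Appendix** proves the uniqueness theorem and two lemmas.

## 2. Mean field Jacobi game

### 2.1 Optimality system

Fix $b,\sigma>0$ and $\eta\in(0,\infty]$. In the model of Yoshioka (2024), the demand $X_t\in[0,1]$ follows

$$dX_t=\big(u_t-bX_t+\sigma\sqrt{X_t(1-X_t)}\,w_t\big)dt+\sigma\sqrt{X_t(1-X_t)}\,dZ_t,$$

where $Z$ is a Brownian motion. The agent chooses $u$ to maximize, and nature chooses $w$ to minimize, the long-run average of

$$f(X)-\tfrac12c(m)u^2+\tfrac12\eta X(1-X)w^2 .$$

The value $\eta=\infty$ means that there is no misspecification. The utility $f$ is bounded, measurable, and continuous at $0$ and $1$. The optimality system on $(0,1)$ is

$$n\Phi_x^2-bx\Phi_x+\frac{\sigma^2}{2}x(1-x)\Phi_{xx}+f=H,\tag{1}$$

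$$(2n\Phi_x-bx)p=\frac{\sigma^2}{2}\big(x(1-x)p\big)_x,\tag{2}$$

$$m=\int_0^1xp\,dx,\qquad n=M(m):=\frac12\Big(\frac1{c(m)}-\frac{\sigma^2}{\eta}\Big)>0.\tag{3}$$

An *interior equilibrium* is a solution in which $H$ is constant, $p$ is a probability density, and $\Phi_x$ is locally absolutely continuous. Additive constants in $\Phi$ are ignored. The equilibrium is *sustainable* if the controlled process, whose drift is $2n\Phi_x-bx$, never reaches $0$ or $1$ from the interior. In the discounted game, $H$ is replaced by $\delta\Phi$ with $\delta>0$.

We mainly consider the power cost, for which we write

$$c(m)=c_1m^\alpha\quad(c_1,\alpha>0),\qquad \theta=c_1\sigma^2/\eta.\tag{4}$$

### 2.2 Schrödinger representation

Let $x=x(s)=1/(1+e^{-s})$. A prime denotes $d/ds$, and integrals without limits are over $s\in\mathbb R$. Endpoint values of $f,F,V,W$ refer to $x=0,1$. Fix $n>0$ and set

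$$k=\frac b{\sigma^2},\quad \lambda=\frac{4n}{\sigma^4},\quad F=\lambda f,\quad \beta_0=-\frac{2n}{\sigma^2}\Phi_x,\quad \nu=\beta_0+kx,\quad \rho=x(1-x)p .$$

We call $\lambda$ the control efficiency. Equations (1)–(2) become

$$\beta_0'=F-\lambda H+\beta_0^2+2kx\beta_0,\qquad \rho'=-2\nu\rho,\qquad \int\rho=1.\tag{5}$$

Equivalently, $\psi=\sqrt\rho$ is a positive normalized $L^2$ solution of

$$\psi''+V\psi=\lambda H\psi,\qquad V=F+kx(1-x)-k^2x^2.\tag{6}$$

Put $a=(1-x)^{2k}$. The substitution $\psi=\sqrt a\,\varphi$ shows that the top of the spectrum of $d^2/ds^2+V$ is

$$\Lambda=\sup_{\varphi\in H^1(\mathbb R)\setminus\{0\}}\frac{\int(F\varphi^2-\varphi'^2)a}{\int\varphi^2a}.\tag{7}$$

We use the following standard facts (Reed and Simon, 1978; Hartman, 2002). The essential spectrum is $(-\infty,\max\{V(0),V(1)\}]$. If

$$\Lambda>\max\{V(0),V(1)\},\tag{8}$$

then $\Lambda$ is a simple isolated eigenvalue. Its normalized eigenfunction is the only positive one, and depends analytically in $H^2$ on bounded perturbations of $V$. Thus (5) has exactly one solution, with $\lambda H=\Lambda$. Moreover,

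$$\nu(-\infty)=-\sqrt{\Lambda-F(0)},\qquad \nu(+\infty)=\sqrt{\Lambda-F(1)+k^2}.\tag{9}$$

From (5) and $\rho'\le2|\beta_0|\rho$, we obtain

$$(\beta_0\rho)'=(F-\Lambda-\beta_0^2)\rho,\qquad \int(F-\Lambda)\rho=\int\beta_0^2\rho,\qquad \sup\rho\le2\Big(\int\beta_0^2\rho\Big)^{1/2}.\tag{10}$$

The scale function of the controlled process has $x$-derivative $1/\rho$. By Feller's test, the solution is sustainable if both limits in (9) exceed $1/2$ in absolute value.

### 2.3 Response function

Under (8), define the *response* $G(\lambda)=\int x\rho\in(0,1)$. If $f$ is concave and (8) fails, set $G(\lambda)=0$ when $V(0)>V(1)$, and $G(\lambda)=1$ when $V(1)>V(0)$. These are the no-tourism and overtourism states: $V(0)/\lambda$ and $V(1)/\lambda$ are the payoffs for resting at $0$ and $1$. The next lemma justifies this convention.

**Lemma 1** *Let $f$ be continuous and concave on $[0,1]$.*

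*(i) If (8) fails, then (5) has no solution and $V(0)\ne V(1)$.*

*(ii) $G$ is a continuous function of the concave function $F=\lambda f$ in the uniform norm.*

*(iii) Under (8), $\beta_0$ is nondecreasing.*

*(iv) If $\max f>f(0)$, then $\liminf_{\lambda\to\infty}G(\lambda)>0$.*

For concave $f$, an *equilibrium* means a solution $m\in(0,1]$ of $m=G(4M(m)/\sigma^4)$ with $M(m)>0$. This includes all interior equilibria and a possible overtourism state. We do not count $m=0$, where the cost (4) vanishes.

For the cost (4) and the utility $Af$ with $A>0$, equilibria correspond bijectively to the zeros $\lambda>0$ of

$$\Xi(\lambda)=G(\lambda)^\alpha\Big(\frac\lambda S+\theta\Big)-1,\qquad S=\frac{2A}{c_1\sigma^4},\tag{11}$$

where $G$ is the response for $f$. Any $S>0$ can be obtained by choosing $A$.

## 3. Uniqueness and its limits

### 3.1 Main results

**Propositions 1–3** hold for all $b,\sigma,c_1>0$. The game is ergodic except in **Proposition 3(b)**.

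**Proposition 1** *Let $f$ be continuous and concave on $[0,1]$.*

*(a) Wherever $0<G(\lambda)<1$,*

$$\frac{\lambda}{G}\frac{dG}{d\lambda}>-2.\tag{12}$$

*Moreover, $\lambda^2G(\lambda)$ is strictly increasing on $\{G>0\}$.*

*(b) If $M$ is positive and nonincreasing on $(0,1]$, and $\sqrt m\,M(m)$ is nondecreasing, then there is at most one equilibrium.*

*(c) For the cost (4) with $\alpha\le(1-\theta)/2$, there is at most one equilibrium. There is exactly one if $\max f>f(0)$.*

**Proposition 2** *Consider the cost (4) with $\alpha>1/2$ and any $\eta\in(0,\infty]$. Some concave polynomial utility has at least two interior equilibria. If $1/2<\alpha<2$, then for every $N\ge1$ some concave polynomial utility has at least $2N$ interior equilibria. When $b\ge\sigma^2/2$, these equilibria can all be taken sustainable.*

**Proposition 3** *Consider the cost (4).*

*(a) For every $\alpha>0$ and $\eta\in(0,\infty]$, there is a utility with at least two interior equilibria that is a positive multiple of the indicator of an interval inside $(0,1)$.*

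*(b) Let $\eta=\infty$. For every $\alpha_0>0$, there are $\alpha\in(0,\alpha_0)$, $\delta>0$, and a smooth concave utility such that the discounted game has at least two interior equilibria.*

For $\eta=\infty$, **Propositions 1–2** give the exact threshold: uniqueness holds for every continuous concave utility if and only if $\alpha\le1/2$.

### 3.2 Origin of the exponent

Cheaper control does not always increase demand, because agents also use it to avoid excursions to high demand. The next lemma describes the extreme form of this effect. We write $A\asymp B$ if $A/B$ lies between positive constants depending only on $k$.

**Lemma 2** *There is $\mu_0=\mu_0(k)>0$ with the following property. Let $F=C_0-W-\mu x$ be continuous and concave, where $C_0$ is constant, $W\ge0$, and $0<\ell^{-1}\le\mu\le\mu_0$. Assume that*

$$W\le\ell^{-2}\ \text{ for }s\ge-\ell,\qquad W\ge100\,\ell^{-2}\ \text{ for }s\le-\ell-1 .$$

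*Then (8) holds and $\int x\rho\asymp\mu^{-2}\ell^{-3}$.*

In this regime the population spreads over a logit interval of length about $\ell$, while the mean is determined by the few agents near $s=0$. Their amplitude $\psi(0)$ is of order $1/\mu$ for fixed $\ell$, so their number is of order $1/\mu^2$. Since $\mu$ is proportional to $\lambda$, the constant in (12) cannot be improved; see (14) below.

### 3.3 Implications

Under **Proposition 1(c)**, a planner can guarantee a single stationary outcome knowing only that the utility is concave. A linear price gives no such guarantee. Requiring sustainability does not restore it: the nominal values $b=0.1$ and $\sigma=0.2$ of Yoshioka (2024) satisfy $b\ge\sigma^2/2$. The utilities in **Proposition 3(a)** are of the threshold type used in Sections 4.2.2–4.2.3 of that paper, although the interval is different.

***Remark 1*** If $f$ is concave and nondecreasing, formula (A1) below gives $dG/d\lambda\ge0$, so uniqueness holds for every nondecreasing cost. This covers the ergodic quadratic case with $Q>0$ fixed and $P$ small. A restriction on the cost is needed only when the utility has an interior peak.

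## 4. Examples

### 4.1 Concave utilities with many equilibria

We prove **Proposition 2**. Put $\kappa=1/\alpha<2$. If $\kappa>1/2$, let $N\ge1$ be arbitrary and set $\gamma=(2\kappa-1)/6$. Otherwise, set $N=1$ and $\gamma=1/2$. We choose a large $L$ first and a large $R$ afterwards. Define

$$\ell_j=RL^{-j(2-\kappa)/3},\qquad \varepsilon_j=x(-\ell_j)\qquad(0\le j\le N),$$

$$t=R^{-1/2},\qquad h_0=1,\qquad h_j=200L^{-j}\ell_j^{-2}\qquad(1\le j\le N),$$

and the concave utility

$$f(x)=\sum_{j=0}^Nh_j\min\{x/\varepsilon_j,1\}-tx.\tag{13}$$

Then $\lambda f=C_0-W-\mu x$, where

$$C_0=\lambda\sum_jh_j,\qquad W=\lambda\sum_jh_j(1-x/\varepsilon_j)_+,\qquad \mu=\lambda t.$$

**The response.** Let $1\le j\le N$ and $L^j\le\lambda\le L^{j+\gamma}$. For $s\le-\ell_j-1$, we have $x/\varepsilon_j\le1/2$, so $W\ge100\ell_j^{-2}$. For $s\ge-\ell_j$, only the terms with index $i>j$ remain. If there are any, then $h_{i+1}/h_i=L^{-2\gamma}$ for $i\ge1$, and

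$$W\le400L^{-\gamma}\ell_j^{-2}\le\ell_j^{-2}.$$

For large $R$, we also have $\ell_j^{-1}\le\mu\le\mu_0$. **Lemma 2** gives

$$\lambda^\kappa G(\lambda)\asymp R^{-2}\,(L^j/\lambda)^{2-\kappa},\qquad L^j\le\lambda\le L^{j+\gamma}.\tag{14}$$

**Counting equilibria.** Choose $S$ by $S^\kappa=R^{-2}L^{-\gamma(2-\kappa)/2}$. For large $L$, the quantity $\lambda G^\alpha/S$ exceeds $2$ at $\lambda=L^j$ and is below $1/2$ at $\lambda=L^{j+\gamma}$. For large $R$, we have $\theta G^\alpha<1/2$ at these points. Hence

$$\Xi(L^j)>0>\Xi(L^{j+\gamma}),\qquad j=1,\dots,N.\tag{15}$$

Bernstein polynomials of $f$ are concave and converge uniformly to $f$. By **Lemma 1(ii)**, we can choose one, $\tilde f$, that preserves (15), satisfies $\max\tilde f>\tilde f(0)$, and has $\|\tilde f-f\|_\infty\le t/8$. By **Lemma 1(iv)**, its function $\Xi$ tends to $+\infty$. This function therefore has at least $2N$ zeros in $(L,\infty)$.

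**Sustainability.** Test (7) for $f$ with a sine arch on $[-\ell_N,-\ell_N/2]$, where $W=0$. For large $R$ and all $\lambda\ge1$, we obtain

$$C_0-\Lambda\le41\ell_N^{-2}+\lambda te^{-\ell_N/2}\le\lambda t/2 .$$

The corresponding value $\tilde\Lambda$ for $\tilde f$ thus satisfies

$$\tilde\Lambda-\lambda\tilde f(0)\ge\lambda(1-3t/4)>1/4,\qquad \tilde\Lambda-\lambda\tilde f(1)\ge\lambda t/4>0 .$$

Hence (8) holds and the equilibria are interior. By (9), they are sustainable when $k\ge1/2$. □

### 4.2 Threshold utilities

We prove **Proposition 3(a)**. Let $f$ be the indicator of $-\ell-1<s<-\ell$, and let $C$ denote positive constants independent of $\ell$. Test (7) with $\exp(-\lambda r/2)$, where $r$ is the distance from $s$ to this interval. This gives

$$\liminf_{\ell\to\infty}\Lambda\ge\frac{\lambda^2}{2\lambda+4}.$$

Set $\lambda_1=1/100$, and fix $\lambda_2$ with $\lambda_2^2/(2\lambda_2+4)>1+k$. By (7), $\Lambda/\lambda$ is nondecreasing and at most $1$. Thus, for large $\ell$, (8) holds for all $\lambda\ge\lambda_1$, and $G$ is continuous there. By (10),

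$$\int f\rho\ge\Lambda/\lambda\ge1/C,\qquad \lambda\ge\lambda_1.\tag{16}$$

At $\lambda_1$, equation (5) gives $\beta_0'\ge\beta_0^2-1/100$ wherever $\beta_0>0$. Since $\beta_0$ is bounded, $\beta_0\le1/10$ everywhere. By (16), $\rho\ge1/C$ at some point of $(-\ell-1,-\ell)$. Integrating $\rho'=-2(\beta_0+kx)\rho$ from that point to $s\in[0,1]$ gives $G(\lambda_1)\ge e^{-\ell/5}/C$.

At $\lambda_2$, we have $\Lambda-V\ge1$ for $s>-\ell$. The maximum principle and (10) give $\rho(s)\le Ce^{-2(s+\ell)}$ there. Since $x\le e^s$, it follows that $G(\lambda_2)\le Ce^{-\ell}$.

Choose $S=\lambda_1G(\lambda_1)^\alpha/2$. Then $\Xi(\lambda_1)>0>\Xi(\lambda_2)$ for large $\ell$. By (16), $G\ge x(-\ell-1)/C$ on $[\lambda_1,\infty)$, so $\Xi\to+\infty$. Hence $\Xi$ has two zeros. □

### 4.3 Discounted case

We prove **Proposition 3(b)**. For $0<\varepsilon<1/2$, take

$$f(x)=2\varepsilon\log(x+\varepsilon)-x,\qquad f_x=\frac{\varepsilon-x}{\varepsilon+x}.$$

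Put $d=\delta/\sigma^2$ and $\lambda=2(d+k)\vartheta$, where $\vartheta\in\{1/4,1\}$. With $U=2n\Phi/\sigma^2$ and $v=U_x$, the discounted version of (1) is

$$v'+v^2-2kxv+\lambda f=2dU.\tag{17}$$

Its derivative is

$$v''+2(v-kx)v'=2(d+k)\,x(1-x)\,(v-\vartheta f_x).\tag{18}$$

Conversely, a solution of (18) defines through (17) a function $U$ with $U_x=v$.

The first two $s$-derivatives of $f_x$ are bounded by a multiple of $x(1-x)$. Therefore $\vartheta f_x\pm C_\varepsilon/d$ are ordered upper and lower solutions of (18), for a suitable $C_\varepsilon$ and large $d$. The equation is linear in $v'$, so on each compact interval it has a solution between them (De Coster and Habets, 2006). Local derivative bounds and a diagonal argument give such a solution on $\mathbb R$.

For large $d$, the function $\rho=\exp\big(2\int_0^s(v-kx)\big)$ is integrable and yields a solution of (2). By dominated convergence, as $d\to\infty$ its mean tends to that of the density proportional to

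$$x^{2\vartheta-1}(x+\varepsilon)^{-4\vartheta/(1+\varepsilon)}(1-x)^{2k-1+2\vartheta(1-\varepsilon)/(1+\varepsilon)} .$$

For $\vartheta=1/4$, this expression has integral $\asymp\varepsilon^{-1/2}$ and first moment $\asymp1$. For $\vartheta=1$, these are $\asymp\varepsilon^{-2}$ and $\asymp\varepsilon^{-1}$. For large $d$, the two means therefore satisfy $m_1/m_2\asymp\varepsilon^{-1/2}$, while $\lambda_2/\lambda_1=4$.

Set $\alpha=\log4/\log(m_1/m_2)$, which lies in $(0,\alpha_0)$ for small $\varepsilon$. Then $\lambda_1m_1^\alpha=\lambda_2m_2^\alpha=:S$. Both solutions are equilibria for the utility $Af$ with $A=c_1\sigma^4S/2$. □

## 5. Conclusions

In the ergodic Jacobi game without misspecification, the square root is the largest power cost that guarantees uniqueness for every continuous concave utility. Under the linear cost, concave utilities can produce arbitrarily many equilibria.

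Three questions remain. For $\eta<\infty$, the range $(1-\theta)/2<\alpha\le1/2$ is not settled here. We have no uniqueness theorem for a fixed positive discount rate. Finally, our examples use features of the utility at very low demand, and we do not control the degree of the polynomials. It would be useful to bound the number of equilibria in terms of that degree.

## Appendix

### Proof of Lemma 1

(i) Let $\psi>0$ be an $L^2$ solution of (6). Then $\psi\in H^2$ and $\lambda H\le\Lambda$. Suppose that $\lambda H\le V(0)$. Concavity gives $V(0)-V(x)\le Cx$ with $C>0$, so $\psi''\le Ce^s\psi$. Integrating twice from $-\infty$ yields
$$\psi(s)\le Ce^s\sup_{(-\infty,s]}\psi,$$
which is impossible for all very negative $s$. Thus $\lambda H>V(0)$, and likewise $\lambda H>V(1)$. Hence (8) holds.

If $V(0)=V(1)$, strict concavity gives $V>V(0)$ on $(0,1)$. The test function $e^{-\epsilon|s|}$ for the operator in (6), with small $\epsilon$, again gives (8).

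(ii) Where (8) holds, continuity follows from perturbation theory. Otherwise, suppose that $\Lambda=V(1)>V(0)$ and $F_j\to F$. For large $j$, the terms violating (8) have response $1$. For the other terms, $\Lambda_j\to\Lambda$ and $\psi_j$ is bounded in $H^2$. Every local limit is a nonnegative $L^2$ solution of (6), and vanishes by (i). Thus $\psi_j\to0$ locally uniformly.

On a fixed left half-line, $\Lambda_j-V_j$ has a positive lower bound, so $\psi_j$ decays exponentially there, uniformly in $j$. All the mass therefore moves to $s=+\infty$, and the response tends to $1$. The case $V(0)>V(1)$ is symmetric.

(iii) The function $y=\rho\beta_0'$ vanishes at $\pm\infty$ and satisfies
$$y'=x(1-x)\rho\,(F_x+2k\beta_0)\quad\text{a.e.}$$
On a component of $\{y<0\}$, the last factor is decreasing. Hence $y'$ can change sign there only from positive to negative. This is impossible for a negative function vanishing at both ends.

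(iv) By (7), $\Lambda/\lambda\to\max f>f(0)$, so $G\ne0$ for large $\lambda$. If $0<G<1$, then Jensen's inequality and (10) give $f(G)\ge\int f\rho\ge\Lambda/\lambda$. Continuity of $f$ keeps $G$ away from $0$. □

### Proof of Proposition 1

Fix $\lambda$ satisfying (8), and put $m=G(\lambda)$. Define

$$\tau=\int_s^\infty\rho,\qquad J=\int_s^\infty x\rho,\qquad K=\int_{-\infty}^s(m-x)\rho=J-m\tau>0,$$

and set $z=K/(m\rho)$ and $I=\tau/\rho$.

**Step 1: Sensitivity formula.** Let $\bar F=\int F\rho$, and define $\omega_0$ by $\omega_0\rho=\int_{-\infty}^s(F-\bar F)\rho$. By (9), $z$ and $\omega_0$ are bounded. The function $\dot\psi=\lambda\partial_\lambda\psi$ satisfies
$$\dot\psi''+(V-\Lambda)\dot\psi=-(F-\bar F)\psi.$$
Integrating its Wronskian with $\psi$ gives $(\dot\psi/\psi)'=-\omega_0$. Hence

$$\lambda\frac{dG}{d\lambda}=-2\int K'\,\frac{\dot\psi}{\psi}=-2\int\omega_0K.\tag{A1}$$

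The boundary terms are multiples of $z\psi\dot\psi$ and vanish.

**Step 2: Centering at the mode.** By **Lemma 1(iii)** and (9), $\nu$ is strictly increasing and has one zero $s_*$. Put

$$c_*=kx(s_*),\qquad \beta=\beta_0+c_*,\qquad B=kx-c_* .$$

Both $\beta$ and $B$ are nondecreasing and vanish at $s_*$. Thus $\nu=\beta+B$, $B\beta\ge0$, and $|\beta|\le|\nu|$. The function

$$q:=\beta'-\beta^2-2B\beta=F-\Lambda-2c_*kx+c_*^2$$

is concave in $x$. Since $(\beta\rho)'=(q-\beta^2)\rho$, we have $T:=\int\beta^2\rho=\int q\rho$. Define

$$\omega=\frac1\rho\int_{-\infty}^s(q-T)\rho=\beta+\frac1\rho\int_s^\infty(T-\beta^2)\rho.\tag{A2}$$

Then $\omega=\omega_0+2c_*kmz\ge\omega_0$. By (A1), inequality (12) follows from

$$\int\omega K<m.\tag{A3}$$

We may assume that $\omega$ is positive somewhere, so that $T>0$. Monotonicity of $\nu$ implies that $I$ is nonincreasing and that

$$2|\beta|z\le1\quad(s\le s_*),\qquad 2\beta I\le1\quad(s\ge s_*).\tag{A4}$$

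For the first bound we used $K\le m\int_{-\infty}^s\rho$.

**Step 3: A monotone ratio.** Put $\chi=1-x/m$ and $\Gamma=\omega/z$. We have $z'=\chi+2\nu z$ and $\omega'=q-T+2\nu\omega$. Therefore

$$\Delta:=z\Gamma'=q-T-\Gamma\chi .$$

For fixed $s$, the function $q-T-\Gamma(s)\chi$ is concave in $x$. Its integral against $\rho$ vanishes on both $(-\infty,s)$ and $(s,\infty)$. It thus has a zero on each side of $s$, and is nonnegative at $s$. Hence $\Delta\ge0$ and $\Gamma$ is nondecreasing.

At $-\infty$, $q$ tends to the limit of $-\beta^2-2B\beta$, which is less than $T$. Thus $\omega<0$ near $-\infty$. Consequently, $\{\omega>0\}=(s_0,\infty)$ for a finite $s_0$.

**Step 4: A pointwise bound.** We claim that

$$\omega^2\le\Gamma+\omega\max\{\beta,0\},\qquad s>s_0.\tag{A5}$$

Let $\Pi=z(\omega-2\beta)+Tz^2$. For $s\le s_*$, differentiation and (A4) give

$$\Pi'-4\nu\Pi=-2\beta\chi+2\beta^2z-2Tz(1-\chi)-z\Delta\le3|\beta|\le3|\nu| .$$

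Thus $(\rho^2\Pi)'\le\frac34(\rho^2)'$. Since $\Pi$ is bounded, $\Pi\le3/4$ on $(-\infty,s_*]$. For $s_0<s\le s_*$, this gives $\omega^2=\Gamma z\omega\le\Gamma$.

For $s>s_*$, only the case $\omega>\beta$ needs proof. By (A2),

$$\omega-\beta=I\Big(T-\frac1\tau\int_s^\infty\beta^2\rho\Big)\le I(T-\beta^2).\tag{A6}$$

Both factors in the middle expression are nonincreasing on $[s_*,\infty)$. Hence $0<\omega-\beta\le\omega_*$ and $\beta\le\sqrt T$, where a star denotes the value at $s_*$. Using $\Pi(s_*)\le3/4$, we obtain

$$\omega(\omega-\beta)\le\Gamma_*\big(z_*\omega_*+\sqrt T z_*\big)\le\Gamma_*\Big(\frac34-Tz_*^2+\sqrt Tz_*\Big)\le\Gamma_*\le\Gamma .$$

This proves (A5).

**Step 5: The integral up to a splitting point.** Set

$$s_1=\inf\{s>s_0:2\beta\omega>\beta^2+T\}\in(s_0,\infty].$$

On $(s_0,s_1)$, define

$$D=\beta^2+T+\Gamma,\qquad X=\frac{\beta\omega+\Gamma/2}{D}.$$

There $2\beta\omega\le D-\Gamma$. Together with (A4) and (A5), this gives

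$$0\le X\le\tfrac12,\qquad \omega^2\le\tfrac12(D+\Gamma).\tag{A7}$$

Let $Y=X$ where $\omega\ge\beta X$, and $Y=\omega/\beta$ elsewhere. Then $Y$ is locally Lipschitz and $0\le Y\le1/2$. We show that

$$-(J-KY)'\ge\omega K\quad\text{a.e. on }(s_0,s_1).\tag{A8}$$

With $\zeta=\Gamma x/m>0$, this is equivalent to

$$\mathcal R:=\zeta(1-Y)+\Gamma Y+\omega(Y'-\omega)\ge0 .$$

Put $g=T+\Gamma-q=\zeta-\Delta$. Then

$$\omega'=\Gamma-g+2\nu\omega,\qquad \beta'=D-g+2B\beta .$$

In particular, $g\le\zeta$ and $g\le D+2B\beta$.

*Case 1: $\omega<\beta X$.* Here $\beta>0$, and $Y<X$ is equivalent to $Y(T+\Gamma)<\Gamma/2$. Differentiation gives

$$\beta(Y'-\omega)=\Gamma-Y(T+\Gamma)-g(1-Y)\ge-\zeta(1-Y).$$

Hence $\mathcal R\ge\zeta(1-Y)^2+\Gamma Y\ge0$.

*Case 2: $\omega\ge\beta X$.* Here $Y'=X'$ almost everywhere. With $\Omega=\omega+\beta(1-2X)$, differentiation gives

$$D(X'-\omega)=-g\Omega+\big(\tfrac12-X\big)\Gamma'+4B\beta(\omega-\beta X).\tag{A9}$$

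The last two terms are nonnegative. If $\Omega\le0$, then $\beta<0$, and (A4) gives

$$-g\Omega+\big(\tfrac12-X\big)\Gamma'=-\zeta\Omega+\Delta\Big[\omega+(1-2X)\Big(\beta+\frac1{2z}\Big)\Big]\ge0 .$$

Thus $\mathcal R\ge0$. The same conclusion is immediate if $\Omega>0$ and $g\le0$.

It remains to treat $0<g\le D+2B\beta$. From (A9) and $\zeta\ge g$,

$$\mathcal R\ge g\Big(1-X-\frac{\omega\Omega}D\Big)+\Gamma X+\frac{4B\beta\omega(\omega-\beta X)}D .$$

The right-hand side is affine in $g$ and nonnegative at $g=0$. At $g=D+2B\beta$, it equals

$$\Big[\frac{D+\Gamma}2-\omega^2\Big]+(1-2X)\Big[\frac{D-\Gamma}2-\beta\omega\Big]+\frac{2B\beta}D\Big[D(1-X)-\beta\omega+\omega^2\Big].$$

Each bracket is nonnegative by (A7) and $2\beta\omega\le D-\Gamma$. This proves (A8).

Since $J/2\le J-KY\le J$, integration gives

$$\int_{s_0}^{s_1}\omega K\le J(s_0)-\tfrac12J(s_1),\tag{A10}$$

where $J(\infty)=0$.

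**Step 6: The remaining tail.** Suppose that $s_1<\infty$. By (A4) and (A6), a point $s>s_0$ with $2\beta\omega>\beta^2+T$ must have $\beta>\sqrt T$. Hence $\beta\ge\sqrt T$ and $0<\omega\le\beta$ on $[s_1,\infty)$. On this interval, define

$$r=\frac1{\beta\rho}\int_s^\infty\beta^2\rho\ \ge\ \beta I .$$

Then $\omega=\beta(1-r)+TI$ and $r'=TI-\omega-rq/\beta$. Therefore

$$-(rJ)'-\omega J=rx\rho+J\Big(\frac{rq}\beta-TI\Big)\ge r\Big(x\rho-\frac{J(T-q)}\beta\Big).\tag{A11}$$

The inequality $\Delta\ge0$ gives $T-q\le\omega\rho(x-m)/K$. Also, $J\ge x\tau$ gives $(x-m)J\le xK$. Thus $J(T-q)\le\omega x\rho\le\beta x\rho$, and the right-hand side of (A11) is nonnegative.

At $s_1$, we have $2\beta\omega=\beta^2+T$, so (A4) gives $r(s_1)\le1/2$. Consequently,

$$\int_{s_1}^\infty\omega K\le\int_{s_1}^\infty\omega J\le\tfrac12J(s_1).$$

Combining this with (A10) and $\omega\le0$ on $(-\infty,s_0]$ yields $\int\omega K\le J(s_0)<m$. If $s_1=\infty$, (A10) alone gives the same bound. This proves (A3) and (12).

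**Step 7: Uniqueness.** Let $\lambda_1<\lambda_2$ with $G(\lambda_1)>0$. Let $\hat\lambda$ be the last point of $[\lambda_1,\lambda_2]$ at which $G=1$, or $\lambda_1$ if there is none. Then $\hat\lambda^2G(\hat\lambda)\ge\lambda_1^2G(\lambda_1)$, with strict inequality if $\hat\lambda>\lambda_1$. On $(\hat\lambda,\lambda_2]$, continuity and (12) show that $\lambda^2G$ strictly increases while it is positive. It therefore stays positive. This completes (a).

Equilibria with the same mean coincide. If two equilibria have means $m_1<m_2$, their efficiencies $\lambda_i=4M(m_i)/\sigma^4$ are distinct, so $\lambda_1>\lambda_2$. Part (a) gives $m_1M(m_1)^2>m_2M(m_2)^2$, contrary to the hypothesis of (b).

For (c), we have $\theta<1$, and $\sqrt m\,(m^{-\alpha}-\theta)$ is nondecreasing on $(0,1]$ when $\alpha\le(1-\theta)/2$. Thus (b) applies. For $F=0$, (7) gives $\Lambda=V(0)=0>V(1)$, so **Lemma 1(ii)** yields $\Xi(0+)=-1$. If $\max f>f(0)$, **Lemma 1(iv)** yields $\Xi(+\infty)=+\infty$. Hence an equilibrium exists. □

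### Proof of Lemma 2

Constants $C$ depend only on $k$. We take $\mu_0$ small, so that $\ell$ is large. Put $E=C_0-\Lambda\ge0$. Testing (7) with a sine arch on $[-\ell,-\ell/2]$ gives

$$E\le(4\pi^2+1+o(1))\ell^{-2}\le41\ell^{-2}\le\mu/4 .$$

Since $W(0)\ge100\ell^{-2}$, condition (8) holds. By (10), $E=\int(\beta_0^2+W+\mu x)\rho$. The mass of $(-\infty,-\ell-1]$ is therefore at most $0.41$, and that of $[-\ell-1,-\ell]$ is at most $2\sqrt E$. Hence

$$\tfrac12\le\int_{-\ell}^\infty\rho\le1.\tag{A12}$$

By **Lemma 1(iii)** and (9), $\beta_0\le\beta_0(+\infty)\le\mu/k\le1/4$. Thus $\int_0^\infty\rho\ge\rho(0)/C$. Integrating the first identity in (10) gives

$$\beta_0(0)\rho(0)=\int_0^\infty(\beta_0^2+W+\mu x-E)\rho\ge\frac\mu4\int_0^\infty\rho .$$

Hence $\beta_0(0)\asymp\mu$. Moreover, $\rho(s)\le\rho(0)e^{-ks}$ for $s\ge0$, and $\rho(s)\le C\rho(0)e^{|s|/2}$ for $s\le0$. Since $x\le e^s$, we obtain

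$$\int x\rho\asymp\rho(0).\tag{A13}$$

Now write $\rho=a\varphi^2$ and $y=-a\varphi'=a\beta_0\varphi$. Then $y_0:=y(0)\asymp\mu\varphi(0)$. On $[-\ell,0]$, we have $a\asymp1$ and

$$y(s)=y_0+\int_s^0(W+\mu x-E)a\varphi,\qquad \varphi(s)=\varphi(0)+\int_s^0\frac ya .$$

The bound $\varphi(s)\le\varphi(0)e^{|s|/4}$ gives $\int_s^0\mu xa\varphi\le Cy_0$. Also, $\varphi(0)\le C\ell y_0$ because $\mu\ge1/\ell$. Therefore

$$\varphi(s)\le C\ell y_0+\frac C\ell\int_s^0\varphi .$$

Gronwall's inequality gives $\varphi\le C\ell y_0$ on $[-\ell,0]$. It follows that $y(s)\ge y_0(1-C|s|/\ell)$. Hence $\varphi(s)\ge|s|y_0/2$ on an interval $[-\ell/C,0]$.

These bounds and the decay for $s\ge0$ give $\int_{-\ell}^\infty\rho\asymp\ell^3y_0^2$. By (A12), $y_0^2\asymp\ell^{-3}$. Finally, (A13) gives
$$\int x\rho\asymp\varphi(0)^2\asymp\mu^{-2}\ell^{-3}.\qquad\square$$
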